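\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{remarks}{Remarks}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}

\title{Compression with $t$ quantum probes:\\ optimal space up to a factor $1+O(\log t/t)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A string of length $m$ with at most $n$ ones is to be stored so that each of its bits can be recovered, without error, by $t$ adaptive quantum probes. Dhamapurkar, Garg, Paraashar and Radhakrishnan determined the least possible space up to a logarithmic factor. We determine it up to a factor $1+O(\log t/t)$, for all $m$, $n$ and $2\le t\le\log_2(m/n)$. In particular, if $t\to\infty$, however slowly, and $t=o(\log(m/n))$, then the optimal space is $(1/e+o(1))\,t\,n^{1-1/t}m^{1/t}$. As $m/n\to\infty$, the threshold number of probes for space $(1+o(1))\log_2\binom mn$ is $\frac12\log_2(m/n)$. When $m/n\ge t^{100t}$, we also show that non-adaptive probes increase the space by a factor of at most $e+O(\log t/t)$. The schemes are obtained by the probabilistic method.
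\end{abstract}

\section{Introduction}

We study how compactly a sparse string can be stored if its bits must remain easy to read. A string $x\in\{0,1\}^m$ with at most $n$ ones is encoded as $y\in\{0,1\}^s$. Given $i$, a quantum algorithm must output $x_i$ with certainty after at most $t$ probes to $y$. We write $s_Q(m,n,t)$ for the least $s$ that permits this.

Logarithms are to base $2$, and $H$ is the binary entropy function. Define
\[
F(u)=\begin{cases}u&\text{if }0\le u\le2,\\ uH(1/u)&\text{if }u\ge2,\end{cases}
\qquad\qquad \varphi(q)=F^{-1}(\log q).
\]
Thus $\varphi(q)=\log q$ for $2\le q\le 4$, and $\varphi(q)\sim q/e$ as $q\to\infty$. Our main result is the following.

\begin{theorem}\label{thm:main}
For all $m$, $n$ and $2\le t\le\log(m/n)$,
\[
s_Q(m,n,t)=\left(1+O\!\left(\frac{\log t}{t}\right)\right)nt\,\varphi\!\left((m/n)^{1/t}\right),
\]
where the implied constant is absolute.
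\end{theorem}

\begin{remarks}
\begin{enumerate}
\item[(a)] Our contribution is the upper bound. Radhakrishnan, Sen and Venkatesh~\cite[Theorem 1]{RSV} proved that every error-free scheme with $s$ bits and $t$ quantum probes satisfies
\begin{equation}\label{eq:rsv}
\sum_{j\le n}\binom mj\le\sum_{j\le nt}\binom sj .
\end{equation}
The left side is at least $(m/n)^n$ and the right side is at most $2^{ntF(s/(nt))}$. Hence $s\ge nt\,\varphi((m/n)^{1/t})$. Theorem~\ref{thm:main} says that this lower bound is asymptotically exact as $t\to\infty$, uniformly in $m$ and $n$.

\item[(b)] If $t\to\infty$ and $t=o(\log(m/n))$, the theorem reads
\[
s_Q(m,n,t)=\left(\tfrac1e+o(1)\right)t\,n^{1-1/t}m^{1/t}.
\]
For bounded $t$ it gives the order of magnitude but not the leading constant.

\item[(c)] Let $m/n\to\infty$. With $t=\lceil\frac12\log(m/n)\rceil$ probes, the space is $(1+o(1))\log\binom mn$. With $t\le(\frac12-\gamma)\log(m/n)$ probes, for a fixed $\gamma>0$, the bound in (a) exceeds $\log\binom mn$ by a factor bounded away from $1$.

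\item[(d)] The error term cannot be reduced uniformly in $m$ and $n$. For $n=1$, inequality~\eqref{eq:rsv} gives $s\ge(t!\,m)^{1/t}-t$. As $m\to\infty$, this exceeds $t\varphi(m^{1/t})$ by a factor of at least $(2\pi t)^{1/(2t)}-o(1)$, and $(2\pi t)^{1/(2t)}=1+\Omega(\log t/t)$.
\end{enumerate}
\end{remarks}

One may also insist that the $t$ probes be made in parallel. Let $s_{QN}(m,n,t)$ be the least space for such \emph{non-adaptive} schemes. On the way to Theorem~\ref{thm:main} we prove the next bound, which by (a) is within a factor $e+O(\log t/t)$ of the adaptive optimum.

\begin{theorem}\label{thm:nonadaptive}
If $t\ge2$ and $m/n\ge t^{100t}$, then
$\displaystyle s_{QN}(m,n,t)\le\bigl(t+O(\log t)\bigr)\,n^{1-1/t}m^{1/t}$.
\end{theorem}

\subsection*{Prior work and what our bounds add}

This is the static set membership problem in the bit-probe model, studied classically in~\cite{BMRV} and with quantum probes in~\cite{RSV,DPR,DGPR}. The closest work is that of Dhamapurkar, Garg, Paraashar and Radhakrishnan~\cite{DGPR}, who proved
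\begin{align*}
s_Q(m,n,t)&=O\bigl(n^{1-1/t}m^{1/t}\log^{1-1/t}(m/n)\bigr),\\
s_{QN}(m,n,t)&=O\bigl(t\,n^{2-2/t}m^{1/t}\log^{1-1/t}(m/n)\bigr).
\end{align*}
Their adaptive bound exceeds the lower bound by a factor of order $\log^{1-1/t}(m/n)/t$. Theorem~\ref{thm:main} replaces this factor by $1+O(\log t/t)$. For many probes, Pagh~\cite{Pagh} obtained $O(n\log(m/n))$ bits with $O(\log(m/n))$ classical probes. Theorem~\ref{thm:main} gives the exact trade-off between these two constants in the quantum model, as $m/n\to\infty$.

\smallskip
\noindent\emph{Classical probes:} For fixed odd $t\ge5$, Garg and Radhakrishnan~\cite{GR17} gave non-adaptive classical schemes with $O(n(m/n)^{2/(t-1)}\log(2m/n))$ bits, and Baig, Kumar, Saw and Tripathi~\cite{BKST} recently removed the logarithm. For fixed $t$ and a large enough constant $n$, even adaptive classical probes cannot attain the exponent $1/t$ of $m$~\cite{GR15}.

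\smallskip
\noindent\emph{Where the factor $e$ comes from:} A Bloom filter~\cite{Bloom} with $t$ probes and $tq$ bits per element accepts about a fraction $q^{-t}$ of the non-members. Suppose instead that each element has a private block of $L$ bits, holding a word of weight $t$. The fraction is then $1/\binom Lt$, so $L\approx tq/e$ is enough. The difficulty is to find the block. If elements are matched to blocks through an expander, each index has about $\log(m/n)$ possible blocks. This costs a factor $\log^{1/t}(m/n)$ in space, which is unbounded when $t$ grows slowly.

We remove this cost in two steps. First, three quantum probes let the query algorithm \emph{guess} a label, in such a way that labels which always fail a later check cost nothing (Lemma~\ref{lm:guess}). Second, we design checks that nearly all labels always fail, using the induced matchings of the hypercube (Lemmas~\ref{lm:cube} and~\ref{lm:witness}). One last quantum probe removes the remaining false positives.

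\smallskip
\noindent\emph{Borrowed ideas:} From~\cite{DGPR} we take the use of the Bernstein--Vazirani algorithm to read a pointer, and the use of matchings to place data. A filter followed by a structure that rejects its false positives appears in~\cite{GR15,GR17}, and with a Deutsch--Jozsa probe as the second stage in~\cite{DGPR}. Storing a function by peeling a hypergraph is standard~\cite{MWHC,CKRT}, as is identifying an element only among those that can occupy its location (see~\cite{Pagh}). The induced matchings of the hypercube are also well known~\cite[Proposition 3.1]{FHS}; the same device underlies two-server private information retrieval~\cite{CGKS}.

\section*{AI statement}
The results, proofs and text of this paper were produced by Claude, an AI system developed by Anthropic.

\section{Preliminaries}

We identify $x$ with its support $S\subseteq[m]=\{1,\dots,m\}$, and put $r=m/n$. The letter $S$ always denotes a set of size at most $n$; there are at most $(er)^n$ such sets. All implied constants are absolute. We use the Chernoff bound in the following form: if $X$ is a sum of independent indicator variables and $N\ge6\,\mathrm{E}[X]$, then $\Pr[X\ge N]\le2^{-N}$.

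\begin{definition}[Schemes]
A \emph{scheme} with $s$ bits and $t$ probes assigns a string $y\in\{0,1\}^s$ to every $S$, and a quantum circuit to every $i\in[m]$. The circuit consists of arbitrary unitaries, at most $t$ gates $O_y:|j\rangle\mapsto(-1)^{y_j}|j\rangle$, and a final measurement. It must decide with probability $1$ whether $i\in S$. The scheme is \emph{non-adaptive} if the oracle gates act in parallel.
\end{definition}

\begin{remark}
We use intermediate measurements freely, since they can be deferred. A single bit is read in one probe by comparing its phase with that of a bit fixed to $0$; we omit this one extra bit from our counts. A \emph{cell} over an alphabet of size $a$ is the Hadamard encoding of a symbol. It occupies fewer than $2a$ bits, and one probe reads it by the Bernstein--Vazirani algorithm~\cite{BV}.
\end{remark}

\begin{lemma}\label{lm:phi}
Let $q\ge2$.
\begin{enumerate}
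\item[(i)] We have $\max\{1,q/e\}\le\varphi(q)\le q$, and $\varphi(q)/q\to1/e$ as $q\to\infty$.
\item[(ii)] For $\alpha\ge1$, we have $\varphi(\alpha q)\le\alpha^2\varphi(q)$.
\item[(iii)] If $k\ge2$ is an integer and $L=\lceil k\varphi(q)\rceil$, then $\binom Lv\ge q^k/(L+1)$ for some $1\le v\le k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $u\ge2$ we have $F(u)=\log u+(u-1)\log\frac u{u-1}$. It follows that $\log u\le F(u)\le\log(eu)$, which also holds on $[1,2]$, and that $F(u)-\log(eu)\to0$. Together with $F(1)=1$, this gives (i).

For $u\ge1$ we have $F'(u)\ge1/u$. So $F(\alpha^2u)\ge F(u)+2\ln\alpha\ge F(u)+\log\alpha$, which gives (ii).

For (iii), take $v=\min\{k,\lfloor L/2\rfloor\}$. If $L\ge2k$, then $\binom Lv\ge2^{LH(k/L)}/(L+1)$. Otherwise $\binom Lv\ge2^L/(L+1)$. In both cases the exponent is $kF(L/k)\ge k\log q$.
\end{proof}

\subsection{Random graphs}

We need three existence statements. The objects they provide are built into the circuits and take no space. In the first, a function $G:[U]\times[d]\to[\nu]$ is viewed as a bipartite graph joining $h$ to $G(h,1),\dots,G(h,d)$. We call its right vertices \emph{slots}.

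\begin{lemma}\label{lm:match}
Let $U\ge\nu\ge1$ and $D\ge1$ be integers, let $0<\eps<1$, and put $d=\lceil\eps^{-2}(2+D^{-1}\ln(eU/\nu))\rceil$. There are graphs $G_1,\dots,G_D:[U]\times[d]\to[\nu]$ such that, for every $A\subseteq[U]$ with $|A|\le\nu$, some $G_\sigma$ has a matching that covers all but at most $\eps\nu$ elements of $A$.
\end{lemma}
\begin{proof}
Choose the graphs independently and uniformly, and fix $A$. Suppose that a maximum matching from $A$ in $G_\sigma$ misses more than $\eps\nu$ elements of $A$. Then it also misses more than $\eps\nu$ slots, and no edge joins the two missed sets. This has probability at most $4^\nu e^{-\eps^2d\nu}<(eU/\nu)^{-\nu/D}$. So all $D$ graphs fail with probability less than $(eU/\nu)^{-\nu}$. There are at most $(eU/\nu)^\nu$ sets $A$.
\end{proof}

In the other two statements, $G:[m]\times[d]\to[M]$ gives each $i$ a position $G(i,z)$ in the $z$th of $d$ separate tables. A position of $i\in W$ is \emph{shared in $W$} if another element of $W$ has the same position in the same table. For uniformly random $G$ and $|W|=u$,
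\begin{equation}\label{eq:shared}
\Pr[\text{at least $b$ pairs $(i,z)\in W\times[d]$ give shared positions}]\le\binom{du}{\lceil b/2\rceil}\left(\frac uM\right)^{\lceil b/2\rceil}.
\end{equation}
Indeed, reveal the positions one at a time. At least half of the shared ones repeat an earlier position, and each step is a repeat with conditional probability at most $u/M$.

\begin{lemma}\label{lm:peel}
Let $N\ge2n$ be an integer, and let $\mathcal C$ be a family of at most $(er)^n$ subsets of $[m]$, each of size at most $N$. Put $c=2\lceil\log(er)/\log(2N/n)\rceil+8$, and let $d\ge c$. There is $G:[m]\times[d]\to[2dN]$ such that every non-empty subset $W$ of a member of $\mathcal C$ has an element with fewer than $c$ positions shared in $W$.
\end{lemma}
\begin{proof}
Choose $G$ uniformly. By~\eqref{eq:shared}, a given $W$ of size $u$ fails with probability at most
\[
\left(\frac{2ed}{c}\cdot\frac u{2dN}\right)^{cu/2}\le\left(\frac u{2N}\right)^{cu/2}.
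\]
The number of relevant sets of size $u$ is at most
\[
\min\left\{\binom mu,\ (er)^n\binom Nu\right\}\le\left(\frac{eN}u\right)^u(er)^{\min\{u,n\}}.
\]
We claim that $(2N/n)^{\min\{u,n\}}\le(2N/u)^u$ for $1\le u\le N$. This is clear for $u\le n$. It holds at $u=N$ because $N/n\ge2$, and in between because $u\log(2N/u)$ is concave. Since $er\le(2N/n)^{c/2-4}$, the total failure probability is at most
\[
\sum_{u=1}^N\left(\frac{eN}u\left(\frac u{2N}\right)^4\right)^u\le\sum_{u\ge1}\left(\frac e{16}\right)^u<1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:three}
Let $0<\eps<1$ and $R=\lceil2\eps^{-1}\log(er)\rceil$. There are functions $\Gamma_1,\dots,\Gamma_R:[m]\times[3]\to[25n]$ with the following property. For every $S$ there is $\rho$ such that, under $\Gamma_\rho$, every $W\subseteq S$ with $|W|>\eps n$ has an element with a position not shared in $W$.
\end{lemma}
\begin{proof}
Choose the functions independently and uniformly. By~\eqref{eq:shared}, a given $\rho$ fails for a given $S$ with probability at most
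\[
\sum_{\eps n<u\le n}\binom nu8^u\left(\frac u{25n}\right)^{3u/2}\le\sum_{u>\eps n}\left(\frac{8e}{125}\right)^u\le2^{-\eps n}.
\]
All $R$ values fail with probability at most $(er)^{-2n}$. Take a union bound over $S$.
\end{proof}

\section{Correcting a filter with one probe}\label{sec:filter}

In this section and the next, $q$ is an integer, and we assume
\begin{equation}\label{eq:standing}
t\ge2,\qquad q\ge t^{100},\qquad n\le m\le nq^t.
\end{equation}
In particular, $er\le q^{t+1}$. We begin with a probe whose outcome can be controlled even when a few of its bits have been fixed by other elements.

\begin{lemma}\label{lm:gadget}
For every integer $c\ge2$ there is a one-probe algorithm on $d$-bit strings, where $c\le d\le4c^4$, with the following property. For every $b\in\{0,1\}$, every assignment to at most $c$ bits extends to a string on which the algorithm outputs $b$ with certainty.
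\end{lemma}
\begin{proof}
Let $p$ be the power of two with $c^2\le p<2c^2$, and index the $d=p^2$ bits by the plane $\mathbb F_p^2$. Colour its $p+1$ directions with $0$ and $1$, using each colour at least $p/2$ times. Call a string \emph{$b$-striped} if, for some direction of colour $b$, it is constant on each of the $p$ lines in that direction and equals $1$ on exactly half of them.

Two lines in different directions meet in exactly one point. So the sign vector $((-1)^{y_z})_z$ of a $0$-striped string is orthogonal to that of every $1$-striped string. The algorithm probes the uniform superposition and tests whether the result lies in the span of the $1$-striped sign vectors. It outputs $b$ on every $b$-striped string.

The assigned points determine at most $\binom c2<p/2$ directions. Hence they lie on distinct lines in some direction of colour $b$. Since $c\le p/2$, the assignment extends to a $b$-striped string.
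\end{proof}

\begin{definition}[Filters]
Give the indices $i\in[m]$ independent random \emph{tags}. A \emph{filter} consists of an encoder and a test. The encoder sees $S$ and the tags of its elements, and either fails or writes a string. The test sees $i$ and its tag, probes the string, and accepts or rejects; its outcome is determined by these data. The filter has \emph{rate $\delta$} if:
\begin{enumerate}
\item[(i)] with probability at least $3/4$ over the tags, the encoder fails for no $S$;
\item[(ii)] for every $S$ and every choice of tags on $S$ for which the encoder succeeds, all $i\in S$ are accepted, and each $i\notin S$ is accepted with probability at most $\delta$ over its own tag.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lm:correct}
Assume~\eqref{eq:standing}. A filter with $s$ bits, $t-1$ probes and rate $\delta\le nq/(t^8m)$ yields a scheme with $s+O(nq)$ bits and $t$ probes. If the test is non-adaptive, so is the scheme.
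\end{lemma}
\begin{proof}
Put $N_0=\lceil6nq/t^8\rceil\ge6nq^{0.92}$. Once $S$ and its tags are fixed, the non-members are accepted independently. So the probability that the encoder succeeds on $S$ and at least $N_0$ non-members are accepted is at most $2^{-N_0}$. By~\eqref{eq:standing}, $(er)^n2^{-N_0}\le1/4$. We can therefore fix the tags so that, for every $S$, the encoder succeeds and the accepted set $C_S$ has size at most $N=N_0+n$.

We apply Lemma~\ref{lm:peel} to the family of all $C_S$. Since $N/n\ge\sqrt q$, we have $c=O(t)$. Take $d=O(t^4)$ from Lemma~\ref{lm:gadget}, and append $d$ tables of $2dN$ bits each. They occupy $O(t^8N)=O(nq)$ bits. The last probe for $i$ runs the algorithm of Lemma~\ref{lm:gadget} on the $d$ positions of $i$.

To fill these tables, remove the elements of $C_S$ one by one, always choosing an element with fewer than $c$ positions shared in the current set. Then process them in the reverse order. When $i$ is reached, fewer than $c$ of its bits have been assigned. We set the others so that its last probe outputs $x_i$. Unused bits are $0$.

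The scheme answers $1$ exactly when the filter accepts and the last probe outputs $1$. This is correct for $i\in C_S$ by construction, and for $i\notin C_S$ because $S\subseteq C_S$. The last probe does not depend on the earlier ones.
\end{proof}

The simplest filter is a \emph{Bloom probe}. The tag is a uniform position in a table of $nq$ bits, the encoder sets the positions of the elements of $S$ to $1$, and the test reads one bit. Its rate is $1/q$. Adding an independent Bloom probe to any filter divides the rate by $q$. Applying Lemma~\ref{lm:correct} to $t-1$ Bloom probes gives the following.

\begin{lemma}\label{lm:base}
If~\eqref{eq:standing} holds and $m\le nq^t/t^8$, then $s_{QN}(m,n,t)\le(t+O(1))\,nq$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:nonadaptive}]
Use Lemma~\ref{lm:base} with $q=\lceil(t^8r)^{1/t}\rceil=(1+O(\log t/t))\,r^{1/t}$.
\end{proof}

\section{An adaptive filter that saves a factor $e$}

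We first build a filter that is allowed to guess. This section shows how to remove the guessing, how to check a guess, and how to put the two together.

\subsection{Guessing with three probes}

\begin{definition}[Witness systems]
Again give the indices independent random tags. In a \emph{witness system} of width $w$ with $B$ labels, an index $i$, its tag and a label $\beta$ together determine $w$ positions in a bit table. If all these bits are $1$, then $\beta$ is a \emph{witness} for $i$. The system has \emph{rate $\eta$} if, for every $S$ and every choice of tags on $S$, the table can be filled so that:
\begin{enumerate}
\item[(i)] all but at most $2n/t$ elements of $S$ have a witness;
\item[(ii)] for each $i\notin S$, the expected number of witnesses, over the tag of $i$, is at most $\eta$.
\end{enumerate}
\end{definition}

The point of the next lemma is that the resulting rate does not depend on $B$.

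\begin{lemma}\label{lm:guess}
Assume~\eqref{eq:standing}. A witness system with $s$ bits, width $w<t$, rate $\eta$ and $B\le\sqrt q$ labels yields a filter with $s+O(nq)$ bits, $w+3$ probes and rate $16t^2q^{-3}(\eta+q^{-w})$.
\end{lemma}
\begin{proof}
Identify the labels with $\Z_B$, and put $R=16t^2$. We add three arrays of cells, initially holding the blank symbol $\bot$:
\begin{center}
\begin{tabular}{ccc}
array&number of cells&alphabet\\\hline
$T_1$&$\lceil nq/R\rceil$&$[R]\cup\{\bot\}$\\
$T_2$&$nq$&$\{\text{regular},\text{exceptional},\bot\}$\\
$T_3$&$\lceil nq/B\rceil$&$\Z_B\cup\{\bot\}$
\end{tabular}
\end{center}
We also add $w+1$ \emph{spare} tables of $\lceil3nq/t\rceil$ bits each, initially zero. Together these take $O(nq)$ bits. Each tag is extended by independent uniform entries: a cell $a_1$ of $T_1$; cells $a_{2,\rho}$ of $T_2$ and $a_{3,\rho}$ of $T_3$ for every $\rho\in[R]$; a \emph{pad} $g\in\Z_B$; and a position in each spare table.

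\smallskip
\noindent\emph{The encoder.} An element of $S$ \emph{collides} under $\rho$ if it has the same $a_{2,\rho}$ or the same $a_{3,\rho}$ as another element of $S$. The encoder chooses a $\rho$ under which at most $n/t$ elements collide, and fails if there is none. It fills the table of the witness system using the original tags. An element of $S$ is \emph{exceptional} if it collides or has no witness, and \emph{regular} otherwise. At most $3n/t$ elements are exceptional.

Every element of $S$ writes $\rho$ in $T_1[a_1]$ and its status in $T_2[a_{2,\rho}]$. A regular element picks a witness $\beta$ and writes $\beta-g$ in $T_3[a_{3,\rho}]$. An exceptional element sets its positions in the spare tables to $1$. These writes are consistent, because regular elements do not collide.

\smallskip
\noindent\emph{The test.} Reject whenever a blank is read. Read $\rho=T_1[a_1]$, and then $T_2[a_{2,\rho}]$. If the status is exceptional, accept when all $w+1$ spare bits are $1$. If it is regular, read $T_3[a_{3,\rho}]$, add $g$, and accept when the resulting label is a witness. This takes at most $w+3$ probes and accepts all of $S$.

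Let $i\notin S$. Its first two cells are non-blank with probability at most $(R/q)(1/q)$. Condition on this event. In the exceptional case, $i$ is accepted with probability at most $q^{-w-1}$. In the regular case, its third cell is non-blank with probability at most $B/q$. The pad then makes the label uniform and independent of the original tag, so the label is a witness with probability at most $\eta/B$. The total is at most $Rq^{-3}(\eta+q^{-w})$.

\smallskip
\noindent\emph{The failure probability.} Fix $S$ and $\rho$, and reveal the at most $2n$ cells $a_{2,\rho},a_{3,\rho}$ of the elements of $S$ in turn. Each repeats an earlier one with conditional probability at most $B/q\le q^{-1/2}$. If more than $n/t$ elements collide, there are at least $k=\lceil n/(2t)\rceil$ repeats. This has probability at most
\[
\binom{2n}kq^{-k/2}\le\left(\frac{4et}{\sqrt q}\right)^k\le q^{-k/4}\le q^{-n/(8t)}.
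\]
The $R$ values of $\rho$ are independent, so the encoder fails on $S$ with probability at most $q^{-2tn}$. There are at most $q^{(t+1)n}$ sets $S$, and $q^{-(t-1)n}\le1/4$.
\end{proof}

\subsection{Checking a guess with two probes}

A \emph{$(k,j,Q)$-cube} consists of two bit tables, numbered $0$ and $1$. Each has one row of $Q$ bits for every element of $(\{0,1\}^k)^j$, so the cube occupies $2^{kj+1}Q$ bits. A \emph{key} is an element $\sigma\in[k]^j$. An \emph{address} is an element $z\in(\{0,1\}^{k-1})^j$; we number the $2^{(k-1)j}$ addresses arbitrarily. For a bit $b$, let $z^{\sigma\to b}$ be obtained by inserting $b$ into $z_a$ as its $\sigma_a$th coordinate, for every $a\in[j]$.

A key $\sigma$, an address $z$ and a \emph{fingerprint} $(f_0,f_1)\in[Q]^2$ specify two bits: for $b=0,1$, bit $f_b$ of row $z^{\sigma\to b}$ in table $b$. The triple \emph{passes} if both bits are $1$. To \emph{store} the triple is to set both bits to $1$.

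\begin{lemma}\label{lm:cube}
In an initially zero cube, store any set of triples with a common key $\sigma$ and distinct addresses. Then no triple with a key $\sigma'\ne\sigma$ passes. For every key and address, a uniform fingerprint passes with probability at most $Q^{-2}$.
\end{lemma}
\begin{proof}
Suppose $\sigma'_a\ne\sigma_a$. For every address $z$, the strings $z^{\sigma'\to0}$ and $z^{\sigma'\to1}$ agree in coordinate $\sigma_a$ of their $a$th component. But the index of a non-zero row of table $b$ has $b$ in that coordinate. So one of the two rows is zero. The second claim holds because each row contains at most one $1$.
\end{proof}

\subsection{The witness system}

We want to give almost every element of $S$ a private block, using Lemma~\ref{lm:match}. A cube with $O(n)$ rows can check which of about $\log n$ graphs was used. With that many graphs, the degree is polynomial in $t$ as long as the left side has size $n^{O(t)}$. If $n$ is very small compared with $m$, we must therefore hash the indices to short names first. Many elements of $S$ may then receive the same name. We treat such a group separately, using cubes that check the common name. These checks reject so many indices that the large groups need almost no space.

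\begin{lemma}\label{lm:witness}
Assume~\eqref{eq:standing}, with $t$ larger than a suitable absolute constant. Let $w$ be the even number in $\{t-5,t-4\}$. There is a witness system with $tnq/e+O(nq)$ bits, width $w$, rate $O(t^{32})\,q^{-w}$ and at most $\sqrt q$ labels.
\end{lemma}
\begin{proof}
Put
\begin{gather*}
D=\lceil\log\min\{n,q\}\rceil+1,\qquad k=\lceil\log n\rceil+8,\qquad P=w/2-1,\\
j_0=\lceil4\log t\rceil,\qquad K=128^{j_0}=O(t^{28}).
\end{gather*}
A $(k,1,Q)$-cube occupies $O(nQ)$ bits, has at least $128n$ addresses, and its keys include $[D]$.

Each index has a \emph{name} in $[U]$. If $n>q^{1/10}$, then $U=m$ and the name of $i$ is $i$. If $n\le q^{1/10}$, then $U=2^{4tD}$ and the name is a uniform entry of the tag. In both cases $U\ge n$ and $\ln(eUK/n)=O(tD)$. All further tag entries introduced below are uniform and independent.

A \emph{group} is the set of all elements of $S$ with a given name. Number the elements of each group $1,2,\dots$, and call these numbers \emph{ranks}. A group is \emph{light} if its size is at most $K$. Otherwise it has \emph{level} $j>j_0$, where its size lies in $(128^{j-1},128^j]$. The light groups have their own labels and their own part of the table, and so does each level. All bits are initially zero.

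\medskip
\noindent\emph{Light groups.} Apply Lemma~\ref{lm:match} with left side $[U]\times[K]$, with $n$ slots, $D$ graphs and $\eps=1/t$. This gives graphs $G_1,\dots,G_D$ of degree $d=O(t^3)$. Allocate one $(k,1,q)$-cube and, for each slot, a block of $L=\lceil tq/e\rceil+t$ bits. These take $tnq/e+O(nq)$ bits. A tag contains a fingerprint for the cube and a set $X\subseteq[L]$ of size $v=w-2$.

The labels are the triples $(\sigma,z,\ell)\in[D]\times[K]\times[d]$. For an index with name $h$, such a label selects the slot $a=G_\sigma((h,z),\ell)$. Its $w$ positions are the two cube bits given by key $\sigma$, address $a$ and the fingerprint, together with the positions $X$ in block $a$.

The elements of light groups have distinct pairs (name, rank). The encoder chooses $\sigma_0$ and a matching in $G_{\sigma_0}$ that covers all but at most $n/t$ of these pairs. A matched element takes the label formed by $\sigma_0$, its rank and the number of its matching edge, and sets the $w$ bits of that label to $1$.

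By Lemma~\ref{lm:cube}, only the $Kd$ labels with $\sigma=\sigma_0$ can be witnesses for any index. Each block contains at most $v$ ones. Since $v!\le ev(v/e)^v\le et(t/e)^v$, we have
\[
\binom Lv\ge\frac{(tq/e)^v}{v!}\ge\frac{q^v}{et}.
\]
So the expected number of light witnesses of a non-member is at most
\[
Kd\cdot q^{-2}\cdot et\,q^{-v}=O(t^{32})\,q^{-w}.
\]

If $n>q^{1/10}$, all groups are singletons, and we need no levels. Otherwise we add the following structure for every $j>j_0$ with $128^{j-1}<n$. Note that then $j\le D$ and $n\le2^D$.

\medskip
\noindent\emph{Groups of level $j$.} There are at most $\nu_j=\lfloor n/128^{j-1}\rfloor$ such groups. Apply Lemma~\ref{lm:match} with left side $[U]$, with $\nu_j$ slots, $D$ graphs and $\eps=2^{-j}$. This gives graphs $G^j_1,\dots,G^j_D$ of degree $d_j=O(t4^j)$.

Next fix a function $\kappa_j:[U]\to([8]^j)^P$, which turns a name into $P$ keys. We require that, for every $\sigma\in[D]$, every $\ell\in[d_j]$ and every function $\theta:[\nu_j]\to([8]^j)^P$,
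\begin{equation}\label{eq:keys}
\Pr_{h\in[U]}\left[\kappa_j(h)=\theta\bigl(G^j_\sigma(h,\ell)\bigr)\right]\le6\cdot8^{-jP}.
\end{equation}
Such a function exists. By the Chernoff bound, a uniformly random $\kappa_j$ violates~\eqref{eq:keys} for a given $(\sigma,\ell,\theta)$ with probability at most $2^{-6U8^{-jP}}$, and $U8^{-jP}\ge2^{2tD}$. The logarithm of the number of triples is $\log(Dd_j)+3jP\nu_j=O(tD2^D)$, which is less than $2^{2tD}$ for large $t$.

Put $Q_j=\lceil q(2/5)^j\rceil$. Since $(5/2)^j\le128^{j-1}<q$, we have $Q_j\le2q(2/5)^j$. Allocate one \emph{common} $(k,1,Q_j)$-cube and, for each slot, $P$ \emph{private} $(8,j,Q_j)$-cubes. A private cube has $128^j$ addresses. Since $\nu_j128^j\le128n$, we may regard the pairs in $[\nu_j]\times[128^j]$ as distinct addresses of the common cube. A tag contains $P+1$ fingerprints for this level.

The labels are the tuples $(j,\sigma,z,\ell)$ with $(\sigma,z,\ell)\in[D]\times[128^j]\times[d_j]$. For an index with name $h$, such a label selects the slot $a=G^j_\sigma(h,\ell)$. Its $2P+2=w$ positions, each pair with its own fingerprint, are:
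\begin{itemize}
\item in the common cube, the two bits with key $\sigma$ and address $(a,z)$;
\item for each $p\in[P]$, in the $p$th private cube of slot $a$, the two bits with key $\kappa_j(h)_p$ and address $z$.
\end{itemize}
The encoder chooses $\sigma_j$ and a matching in $G^j_{\sigma_j}$ that covers the names of all but at most $2^{-j}\nu_j$ groups of level $j$. An element of a matched group takes the label formed by $j$, $\sigma_j$, its rank and the number of the group's matching edge. It sets the $w$ bits of that label to $1$. Every cube thus stores triples with a common key and distinct addresses, so Lemma~\ref{lm:cube} applies.

Let $\theta(a)$ be the tuple of keys used in slot $a$, chosen arbitrarily if the slot is empty. For a non-member with name $h$, a label can be a witness only if $\sigma=\sigma_j$ and $\kappa_j(h)=\theta(G^j_\sigma(h,\ell))$. In that case it is a witness with probability at most $Q_j^{-w}$ over the fingerprints. By~\eqref{eq:keys}, the expected number of witnesses of level $j$ is at most
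\begin{align*}
128^jd_j\cdot6\cdot8^{-jP}\cdot Q_j^{-w}
&\le O(t)\left(512\cdot8^{-P}\,(25/4)^{P+1}\right)^jq^{-w}\\
&=O(t)\left(3200\,(25/32)^P\right)^jq^{-w}\;\le\;O(t)\,2^{-j}q^{-w},
\end{align*}
where the last step holds for $P\ge36$.

\medskip
\noindent\emph{Totals.} Summing the expectations gives rate $O(t^{32})\,q^{-w}$. Level $j$ occupies
\[
O(nQ_j)+2P\nu_j256^jQ_j=O\bigl(tnq\,(4/5)^j\bigr)
\]
bits. As $(4/5)^{j_0}\le1/t$, all levels together occupy $O(nq)$ bits. The number of elements of $S$ without a witness is at most
\[
\frac nt+\sum_{j>j_0}2^{-j}\nu_j128^j\le\frac nt+\frac{128n}{t^4}\le\frac{2n}t.
\]
Finally, there are $DKd=O(t^{31}\log q)$ light labels. When there are levels, they have $\sum_jD\,128^jd_j=O(tDn^2)=O(tq^{1/5}\log q)$ labels. The total is $O(q^{0.31}\log q)$, which is at most $\sqrt q$ for large $t$.
\end{proof}

\section{The schemes for all parameters}

If $r\ge t^{100t}$, it remains only to combine the preceding lemmas. If $r<t^{100t}$, then $\log r$ is polynomial in $t$, and we can afford to store pointers directly.

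\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound was derived in Remark~(a), so we prove the upper bound. By Lemma~\ref{lm:phi}(i), $nt\varphi(r^{1/t})\ge ntr^{1/t}/e$.

If $t$ is bounded by an absolute constant, we need only $O(nr^{1/t})$ bits. Theorem~\ref{thm:nonadaptive} gives this when $r\ge t^{100t}$. Otherwise $m=O(n)$, and we store $x$ itself. From now on, $t$ is sufficiently large.

\medskip
\noindent\emph{Case 1: $r\ge t^{100t}$.} Put $q=\lceil(t^{43}r)^{1/t}\rceil$, so that~\eqref{eq:standing} holds. Apply Lemma~\ref{lm:guess} to the system of Lemma~\ref{lm:witness}, and add a Bloom probe if $w=t-5$. This gives a filter with $t-1$ probes, $tnq/e+O(nq)$ bits, and rate
\[
O(t^{34})\,q^{-(t-1)}\le t^{35}q^{-(t-1)}\le\frac{nq}{t^8m}.
\]
By Lemma~\ref{lm:correct},
\[
s_Q(m,n,t)\le\frac{tnq}e+O(nq)=\left(1+O\!\left(\frac{\log t}t\right)\right)\frac{ntr^{1/t}}e,
\]
as required.

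\medskip
\noindent\emph{Case 2: $2^t\le r<t^{100t}$.} Now put $q=r^{1/t}$, a real number in $[2,t^{100})$, and $\eps=t^{-301}$. Note that $\log(er)=O(t\log t)$.

Lemma~\ref{lm:match} with $D=1$ gives a graph $G:[m]\times[d]\to[n]$ with $d=t^{O(1)}$. Call a slot \emph{crowded} if it has more than $\Delta=rd/\eps$ neighbours. There are $nrd$ edges, so at most $\eps n$ slots are crowded. Hence, for every $S$, all but at most $2\eps n$ of its elements can be matched to uncrowded slots.

Choose $\rho$ for $S$ by Lemma~\ref{lm:three}. While more than $\eps n$ elements of $S$ remain, remove one that has a position not shared in the current set under $\Gamma_\rho$. Let $W$ be the set that remains. Let $E$ be the union of $W$ and the unmatched elements, so $|E|\le3\eps n$. We store three structures.

\begin{description}
\item[Pointers:] Give $i\in E$ the pointer $0$. Give $i\in S\setminus E$ a pointer $\ell\in[d]$ such that $i$ is matched to $G(i,\ell)$. We store $\rho$ and three tables of $25n$ entries from $\Z_{d+1}$, so that the three entries of each $i\in S$ under $\Gamma_\rho$ sum to its pointer. To achieve this, start from zero tables, which are correct for $W$. Process the removed elements in reverse order, adjusting for each the entry that was unshared at its removal.

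Each entry, and $\rho$, takes $t^{O(1)}$ values. Write them in base $\lceil q\rceil$, with one cell per digit. Since $q<t^{100}$, each has $O(\log t/\log q)$ digits. The pointers therefore occupy $O(nq\log t)$ bits, and a sum is computed with $g=O(\log t/\log q)$ probes. In particular, $q^g=t^{O(1)}$, and $k=t-g\ge t/2$.

\item[Blocks:] Put $q_1=qt^{A/t}$, where $A$ is a large absolute constant, and $L=\lceil k\varphi(q_1)\rceil$. For large $t$ we have $L+1\le t^{102}$. By Lemma~\ref{lm:phi}(iii), for some $1\le v\le k$,
\[
\binom Lv\ge\frac{q_1^k}{t^{102}}\ge r\,q^{-g}\,t^{A/2-102}\ge\Delta,
\]
if $A$ is large enough. For each uncrowded slot, we can thus fix in advance distinct $L$-bit words of weight $v$ for all its neighbours. Each slot has a block of $L$ bits. It holds the word of the element of $S\setminus E$ matched to that slot, or zeros if there is none.

\item[Backup:] Let $n'=\lfloor3\eps n\rfloor$. If $n'=0$, then $E$ is empty and nothing is stored. Otherwise $n'\ge\eps n$, and we store $E$ by Lemma~\ref{lm:base}, with parameters $n'$, $t'=\lceil t/2\rceil\le k$ and $q'=t^{300}$. The lemma applies because $n'(q')^{t'}/(t')^8\ge nt^{150t-309}\ge m$. This takes $O(tn'q')=O(n)$ bits.
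\end{description}

Given $i$, the algorithm computes the sum $\ell$ of its three entries. If $\ell=0$, it uses the backup to report whether $i\in E$. Otherwise it goes to the slot $G(i,\ell)$. It answers $1$ exactly when this slot is uncrowded and its block has ones in all $v$ positions where the word of $i$ does. At most $g+k=t$ probes are made.

Every member of $S$ is accepted. A non-member is rejected whatever value of $\ell$ it obtains: it is not in $E$, and a block holds either zeros or a different word of the same weight. By Lemma~\ref{lm:phi}, the total space is
\[
nL+O(nq\log t)\le t^{2A/t}\,nt\varphi(q)+O(nq\log t)=\left(1+O\!\left(\frac{\log t}t\right)\right)nt\varphi(q).\qedhere
\]
\end{proof}

\end{document}
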